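# Genetic Programming with Code Reuse Learns Halfspaces and Linear Functions under Every Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PAC learning asks for success under every input distribution, whereas runtime analyses of genetic programming (GP) typically fix the uniform one. We show that a hill climber with a blind mutation operator meets the stronger demand. Mutation appends one line to the program: the current output plus a small Gaussian combination of the inputs and of all earlier lines. Parent and offspring are compared by their one-sided error on a single fresh example.

With a suitably small fixed step size, this algorithm learns halfspaces of margin $\gamma$ in $\mathbb R^n$ to error $\epsilon$ in $O(n^5\ln^4(e/\gamma)/\epsilon^2)$ generations, under every distribution and with any constant confidence. This is polynomial for all halfspaces over $\{0,1\}^n$. A variant tolerates random classification noise of known rate. Applied to an implicit equation, the same algorithm learns every real linear function in a number of generations logarithmic in the inverse accuracy. If mutation may use only the inputs, then $\Omega(\gamma^{-1/2})$ generations are needed in dimension five, however the step size is controlled.

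**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Genetic Programming, PAC Learning, Halfspaces, Code Reuse, Runtime Analysis

## 1. INTRODUCTION

Genetic programming (GP) builds programs by random variation and by selection on examples. A natural yardstick for it is therefore Valiant's PAC model [19]. Kötzing, Neumann and Spöhel [15] began the runtime analysis of GP in this model. They noted that the general theorems on evolvability [20, 9] admit any polynomial-time algorithm as a mutation operator, and asked which classes remain learnable with simple operators.

Their answer covers linear functions with coefficients $\pm1$ under the uniform distribution on $\{0,1\}^n$. A hill climber identifies such a function in $O(n^2)$ generations with $O(n\log n)$ fresh examples each. They left open coefficients with more than two values and mutations that change several coefficients. Later analyses treat conjunctions and disjunctions, again with uniformly drawn examples [7, 6]. See [16] for a survey.

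The PAC model, however, asks for one algorithm that works under every distribution, and a distribution can make a linear problem exponentially ill-conditioned. Halfspaces are the standard test case, since already over $\{0,1\}^n$ their margin $\gamma$ can be exponentially small. With Boolean loss they are not evolvable distribution-independently, and neither are decision lists [9]. With quadratic loss they are evolvable, but through a mutation operator that simulates a statistical query algorithm [10, 2]. The known simple operators need either a special distribution [14] or resources polynomial in $1/\gamma$ [11].

The picture for real linear functions is similar. One algorithm simulates a convex optimizer inside the mutation operator [21], and the simple hill climbers of [21, 18] use resources polynomial in the inverse accuracy. Linear convergence of evolution strategies is known for fixed objective functions under regularity assumptions (see e.g. [1]).

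We show that the mutation operator need not contain a learning algorithm. It suffices that new code may read the values computed by old code. We keep the loop of [15], with one parent, one offspring and a fresh sample shared by both, and we reduce the sample to one example. Mutation appends a line with independent zero-mean random constants. It inspects neither the data nor any fitness value. For a sufficiently small fixed step size and constant confidence, we obtain the following.

- The algorithm learns halfspaces of margin $\gamma$ under every distribution in $O(n^5\ln^4(e/\gamma)/\epsilon^2)$ generations (Theorem 5). It thus learns all halfspaces and decision lists over $\{0,1\}^n$, and solves feasible systems of strict linear inequalities, in polynomially many generations (Corollary 6).
- Without access to earlier lines it needs $\Omega(\gamma^{-1/2})$ generations, even if its step sizes are chosen with knowledge of the target (Theorem 7). Code reuse therefore gives an exponential speed-up.
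- By evolving an implicit equation, it learns any function $w\cdot x$ with $w\in\mathbb R^n$ under any distribution. After $O(n^5\epsilon^{-3}\log(n(2+|w|)/(\epsilon\delta)))$ generations, the error is at most $\delta|x|$ on all but an $\epsilon$-fraction of the inputs (Theorem 8).

To our knowledge, the first item is the first distribution-free polynomial bound for general halfspaces by a mutation-based algorithm that does not simulate another learner. Our selection rule is that of [15] with a one-sided error. It is not the tolerance rule of [20], and we make no claim about that model. Nor do we improve the running time of the best algorithms for linear programming.

The closest algorithmic idea is the rescaled perceptron of Dunagan and Vempala [8]. It alternates perceptron phases with explicit stretches of the space along a nearly feasible vector. In our algorithm, a similar stretching is a side effect of program growth. There are no phases, and each example contributes only one accept-or-reject bit. Gaussian steps shaped by the history of a run appear in generating set adaptation [13] and in the adaptive Metropolis algorithm [12]. Adding a small random program to the parent is the idea of geometric semantic mutation [17]. Our correction for noise follows Bylander [5].

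Section 2 defines the problem and the algorithm. Section 3 determines what selection on one example does. Section 4 contains the upper and lower bounds for halfspaces, and Section 5 treats real-valued targets. Section 6 lists open questions.

## 2. PROBLEM AND ALGORITHMS

We write $|x|$ for the Euclidean norm, and $a^+=\max(a,0)$ and $a^-=\max(-a,0)$. Examples $(x,y)\in\mathbb R^n\times\{-1,1\}$ are drawn independently from an unknown distribution $D$. Throughout, we assume that there is a unit vector $d$ with
$$y\,(d\cdot x)\ge0\quad\text{almost surely.}\tag{1}$$
We say that $D$ has *margin* $\gamma\in(0,1]$ if, almost surely, $x\neq0$ and $y(d\cdot x)\ge\gamma|x|$. Thresholds are handled by a constant input. The goal is a function $f$ for which
$$\operatorname{err}(f)=P_{(x,y)\sim D}\big(yf(x)\le0\big)$$
is small.

A program is a sequence of lines $f^{(1)},\dots,f^{(m)}$, in the spirit of linear GP [3]. Each line stores a linear combination of the inputs and the earlier lines in a new register. The last line is the output, and the empty program outputs $0$. The error of an output $f$ on one example is
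$$e_{x,y}(f)=\big(yf(x)\big)^-.$$

**Algorithm 1: Reuse GP**

1. **input** Step size $\eta>0$;
2. **initialization** $m\leftarrow0$, $f\leftarrow0$;
3. **repeat**
4. &emsp; Draw independent standard normal constants $g_1,\dots,g_{n+m}$;
5. &emsp; $f'\leftarrow f+\eta\big(\sum_{i=1}^n g_ix_i+\sum_{j=1}^m g_{n+j}f^{(j)}\big)$;
6. &emsp; Draw one example $(x,y)$;
7. &emsp; **if** $e_{x,y}(f')\le e_{x,y}(f)$ **then** $m\leftarrow m+1$, append the line $f^{(m)}=f'$, and set $f\leftarrow f'$;
8. **until** forever;

Let $f_t$ be the output after $t$ generations. We work with exact real arithmetic and count generations. A run of $T$ generations uses $T$ examples and polynomially many operations in $n$ and $T$.

The algorithm does not succeed by minimizing the expectation of $e_{x,y}$, since the initial program already does that. With exact fitness values it would reject every offspring until it guessed a separating function. The randomness of the sample is what lets it move.

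We also consider *random classification noise* of known rate $\nu<1/2$, where each label is flipped independently with probability $\nu$. In this case, each generation tosses a coin, and with probability $\lambda=\nu/(1-\nu)$ line 7 uses $-yf(x)$ in place of $e_{x,y}(f)$ for both programs. Assumption (1), the margin and $\operatorname{err}$ always refer to the true labels. We put $\beta=1-2\nu$. Algorithm 1 as stated is the case $\nu=\lambda=0$ and $\beta=1$.

## 3. PROPERTIES OF SAMPLING ONE EXAMPLE

We identify each line with its coefficient vector $v^{(j)}\in\mathbb R^n$ and write $v$ for the current output. Define
$$M=I+\sum_{j=1}^m v^{(j)}(v^{(j)})^{\top},\qquad \langle b,c\rangle=b^{\top}M^{-1}c .$$
The offspring is then
$$\tilde v=v+\eta M^{1/2}\xi,$$
where $\xi$ is a standard normal vector in $\mathbb R^n$ independent of the past. The matrix $M$ occurs only in the analysis. Let $\chi$ indicate that the offspring is accepted, and put
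$$\ell=\langle v,v\rangle,\qquad p=\langle\tilde v,\tilde v\rangle .$$

An index $t$ refers to the state after $t$ generations and to the offspring produced from that state. A prime marks the value after the current generation. On acceptance we have $M'=M+\tilde v\tilde v^{\top}$, and the Sherman–Morrison formula gives, for every $b$,
$$\langle\tilde v,b\rangle'=\frac{\langle\tilde v,b\rangle}{1+p},\qquad
\langle b,b\rangle'=\langle b,b\rangle-\frac{\langle\tilde v,b\rangle^2}{1+p},\qquad
\ell'=\frac p{1+p}.\tag{2}$$

We call $s=yx$, with the true label $y$, a *signed example*, and set
$$\sigma(s)^2=s^{\top}Ms=|s|^2+\sum_j(v^{(j)}\cdot s)^2,\qquad r(s)=\frac{v\cdot s}{\sigma(s)}.$$
Mutation changes the output on $s$ with standard deviation $\eta\sigma(s)$, and $\sigma(s)$ never decreases during a run. For $s=0$, quotients by $\sigma(s)$ are read as $0$. The Cauchy–Schwarz inequality gives
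$$(b\cdot s)^2\le\langle b,b\rangle\,\sigma(s)^2,\qquad\text{in particular}\quad r(s)^2\le\ell.\tag{3}$$
We write $\mathbb E_s$ for the average over a signed example that is independent of the run. Let $\varphi$ be the standard normal density and $\varphi_0=\varphi(0)\approx0.399$.

The first lemma says that selection adds a drift towards the example and retains at least half of the second moment of the mutation in every direction.

**LEMMA 1.** *Condition on the past and on the signed example $s$ of the current generation, and let $r=r(s)$. Then $P(\chi=1)\ge1/2$. Moreover, there is a number $h=h(s)\in[0,\varphi_0]$ such that, for all $b\in\mathbb R^n$:*

*(a) $\mathbb E[\chi\langle\tilde v-v,b\rangle]=\eta h\,(b\cdot s)/\sigma(s)$;*

*(b) $\frac12\eta^2\langle b,b\rangle\le\mathbb E[\chi\langle\tilde v-v,b\rangle^2]\le\eta^2\langle b,b\rangle$;*

*(c) $h\ge\beta\varphi_0$ if $r\le0$, and always $hr\le\eta/4-\beta\varphi_0r^-$.*

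PROOF. If $s=0$, every offspring is accepted and $h=\varphi_0$ works. Otherwise let $\hat s=M^{1/2}s/\sigma(s)$, which is a unit vector. Then $(\tilde v\cdot s)/\sigma(s)=r+\eta\,\xi\cdot\hat s$.

With the error $e_{x,y}$ and an unflipped label, the offspring is accepted iff $\xi\cdot\hat s\ge-r^+/\eta$. With a flipped label the condition is $-\xi\cdot\hat s\ge-r^-/\eta$. With the error $-yf(x)$, the two conditions are $\xi\cdot\hat s\ge0$ and $-\xi\cdot\hat s\ge0$.

In all four cases, the accepted $\xi$ include a halfspace whose boundary passes through the origin. This gives $P(\chi=1)\ge1/2$. It also gives (b), because $\langle\tilde v-v,b\rangle=\eta\,\xi\cdot M^{-1/2}b$, and the square of this is an even function of $\xi$.

For a unit vector $o$ we have $\mathbb E[\xi\,\mathbf 1(\xi\cdot o\ge-\theta)]=\varphi(\theta)o$. Hence $\mathbb E[\chi\xi]=h\hat s$ with
$$h=(1-\lambda)\big[(1-\nu)\varphi(r^+/\eta)-\nu\varphi(r^-/\eta)\big]+\lambda\beta\varphi_0
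=\beta\big[\varphi(r^+/\eta)+\lambda\big(\varphi_0-\varphi(r^-/\eta)\big)\big].$$
This proves (a). For $r\le0$ we get $\beta\varphi_0\le h\le\beta(1+\lambda)\varphi_0\le\varphi_0$. For $r>0$ we get $h=\beta\varphi(r/\eta)$, so $hr\le\eta\max_\theta\theta\varphi(\theta)\le\eta/4$. □

Next we show that wrong outputs stay small on the scale $\sigma(s)$. Let
$$Q_T=\sum_{t<T}\chi_t\,\frac{p_t^2}{1+p_t}.$$

**LEMMA 2.** *For every bounded stopping time $\tau$,*
$$\mathbb E[\ell_\tau+Q_\tau]\le\tfrac32\eta^2n\,\mathbb E\tau
\qquad\text{and}\qquad
\mathbb E\sum_{t<\tau}\mathbb E_s\,r_t(s)^-\le\frac{2\eta n}{\beta}\,\mathbb E\tau .$$

PROOF. By (2), one generation changes $\ell+Q$ by
$$\chi(p-\ell)=2\chi\langle\tilde v-v,v\rangle+\chi\eta^2|\xi|^2 .$$
By Lemma 1(a) and (c), the expectation of this change, given the past, is at most
$$2\eta\,\mathbb E_s[hr]+\eta^2n\le\tfrac32\eta^2n-2\beta\varphi_0\eta\,\mathbb E_s r(s)^- .$$
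Now sum over $t<\tau$. Since $\ell+Q$ starts at $0$ and is nonnegative, and $2\varphi_0>3/4$, both claims follow. □

## 4. RUNTIME ANALYSIS

Selection never pushes the program against the target direction $d$. The output therefore keeps fluctuating in that direction, and every accepted line enlarges later mutations. We show that this feedback causes exponential growth, at a rate that does not depend on the margin. Let
$$G_t=-\ln\langle d,d\rangle_t .$$
Then $G_0=0$ and $G_t$ is nondecreasing. By (3), every vector $s$ satisfies
$$\sigma_t(s)\ge|d\cdot s|\,e^{G_t/2}.\tag{4}$$
We put $C=13000$. No constant below is optimized.

**LEMMA 3.** *Let $\eta\sqrt n\le10^{-6}$ and $g\ge1$, and let $\tau_g$ be the first $t$ with $G_t\ge g$. Then $\mathbb E\tau_g\le Cg\sqrt n/\eta$.*

PROOF. Let $X=\langle v,d\rangle/\sqrt{\langle d,d\rangle}$ and $\tilde X=\langle\tilde v,d\rangle/\sqrt{\langle d,d\rangle}$, so that $\tilde X^2\le p$. On acceptance, (2) yields
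$$X'=\theta\tilde X,\qquad \theta=\big((1+p)(1+p-\tilde X^2)\big)^{-1/2}\in\Big[\frac1{1+p},\frac1{\sqrt{1+p}}\Big],\tag{5}$$
$$G'-G=-\ln\Big(1-\frac{\tilde X^2}{1+p}\Big)\ge\frac{\tilde X^2}{1+p}\ge X'^2 .\tag{6}$$

Fix $T\ge1$ and let $\tau=\min(\tau_g,T)$. Each program is replaced at most once, and $X_0=0$. Hence (6) gives $\sum_{t<\tau}\chi_tX_t^2\le G_{\tau-1}<g$. As acceptance has conditional probability at least $1/2$,
$$\mathbb E\sum_{t<\tau}X_t^2\le2g.\tag{7}$$

It remains to show that $X$ cannot stay close to $0$. We use the potential $\psi(X/a)$, where
$$\psi(z)=\arctan(z-1),\qquad a^2=\frac{\eta}{100\sqrt n}.$$
Put $\kappa=\eta/a$, so that $\kappa^2=100\eta\sqrt n$ and $\kappa\le1/100$. Differentiation shows that everywhere
$$\psi'>0,\qquad |z\psi'(z)|\le\tfrac54,\qquad|\psi''|\le\tfrac23,\qquad|\psi'''|\le2,$$
and that $\psi''(z)\ge1/4$ for $|z|\le1/2$.

Condition on the past. The variable $\Delta=(\tilde X-X)/a$ is normal with mean $0$ and variance $\kappa^2$. Lemma 1 and (1) give $\mathbb E[\chi\Delta]\ge0$ and $\kappa^2/2\le\mathbb E[\chi\Delta^2]\le\kappa^2$. Also $\mathbb E|\Delta|^3\le2\kappa^3$.

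We expand $\mathbb E[\chi(\psi(\tilde X/a)-\psi(X/a))]$ by Taylor's formula. The first-order term is nonnegative, and the remainder is at least $-\kappa^3$. The second-order term is at least $\kappa^2/16$ if $|X|\le a/2$, and at least $-\kappa^2/3$ otherwise. In both cases,
$$\mathbb E\big[\chi\big(\psi(\tilde X/a)-\psi(X/a)\big)\big]\ge\kappa^2\Big(\frac1{16}-\kappa-\frac{2X^2}{a^2}\Big).$$

By (5) and the bound on $|z\psi'(z)|$, passing from $\tilde X$ to $X'$ changes the potential by at most
$$\tfrac54\ln(1/\theta)\le\tfrac54\ln(1+p)\le\tfrac54\,\frac p{\sqrt{1+p}} .$$
By Cauchy–Schwarz and Lemma 2, the expected total of these changes before time $\tau$ is at most
$$\tfrac54\sqrt{\mathbb E\tau\cdot\mathbb EQ_\tau}\le\tfrac54\,\eta\sqrt{3n/2}\;\mathbb E\tau\le0.016\,\kappa^2\,\mathbb E\tau .$$

The range of $\psi$ has length $\pi$, and $1/16-0.01-0.016>1/30$. Summing over $t<\tau$ and using (7), we obtain
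$$\pi\ge\frac{\kappa^2}{30}\,\mathbb E\tau-\frac{4g\kappa^2}{a^2}.$$
Thus $\mathbb E\tau\le1/(\eta\sqrt n)+12000\,g\sqrt n/\eta$. Letting $T\to\infty$ finishes the proof. □

By (4) and Lemma 3, some lines eventually take large values on each example. By Lemma 2, these values mostly have the correct sign. The next lemma turns this into a statement about the current output. Define
$$A_t(s)=\frac{\sum_j|v^{(j)}\cdot s|}{\sigma_t(s)},\qquad
W_T=\sum_{t<T}\mathbb E_s\big[\mathbf 1(v_t\cdot s\le0)\,A_t(s)\big],$$
where $j$ ranges over the lines present at time $t$.

**LEMMA 4.** *If $\eta T\ge1$, then $\mathbb EW_T\le8\eta nT^2/\beta^2$.*

PROOF. Let $u=\sum_jv^{(j)}$ be the sum of all lines, and put $Y=\langle v,u\rangle$ and $\tilde Y=\langle\tilde v,u\rangle$. On acceptance we have $u'=u+\tilde v$, and (2) gives
$$Y'=\frac{\tilde Y+p}{1+p}=\tilde Y+\frac{p(1-\tilde Y)}{1+p},$$
$$\langle u',u'\rangle'=\langle u,u\rangle+2\tilde Y+p-\frac{(\tilde Y+p)^2}{1+p}=\langle u,u\rangle+1-\frac{(1-\tilde Y)^2}{1+p}.$$
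The second formula is the recursive residual identity of least squares [4]. It implies
$$\langle u_T,u_T\rangle_T+\sum_{t<T}\chi_t\frac{(1-\tilde Y_t)^2}{1+p_t}\le T .$$
We sum the first formula over $t<T$ and use $Y_T\le\sqrt{\ell_T\langle u_T,u_T\rangle_T}$. Cauchy–Schwarz then gives
$$\sum_{t<T}\chi_t(\tilde Y_t-Y_t)=Y_T-\sum_{t<T}\chi_t\frac{p_t(1-\tilde Y_t)}{1+p_t}\le\sqrt{(\ell_T+Q_T)\,T}.$$
Take expectations, with Lemma 1(a) on the left and Jensen's inequality and Lemma 2 on the right. After dividing by $\eta$ we get
$$\mathbb E\sum_{t<T}\mathbb E_s\Big[h_t(s)\frac{u_t\cdot s}{\sigma_t(s)}\Big]\le T\sqrt{3n/2}.\tag{8}$$

Write $(u_t\cdot s)/\sigma_t(s)=A_t(s)-2N_t(s)$, where $N_t(s)=\sum_j(v^{(j)}\cdot s)^-/\sigma_t(s)$. Each line present at time $t$ was the output at its own time $t'\le t$, and $\sigma_{t'}(s)\le\sigma_t(s)$. Therefore $N_t(s)\le\sum_{t'\le t}r_{t'}(s)^-$, and Lemma 2 shows that $\mathbb E\,\mathbb E_sN_t(s)\le2\eta nT/\beta$ for $t<T$.

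By Lemma 1,
$$h_t\,(A_t-2N_t)\ge\beta\varphi_0\mathbf 1(v_t\cdot s\le0)A_t-2\varphi_0N_t .$$
Inserting this into (8) and using $\eta T\ge1$ yields
$$\mathbb EW_T\le\frac{T\sqrt{3n/2}}{\beta\varphi_0}+\frac{4\eta nT^2}{\beta^2}\le\frac{8\eta nT^2}{\beta^2}.\qquad\square$$

We can now prove the main result.

**THEOREM 5.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon,\rho\in(0,1)$, let $D$ be any distribution with margin $\gamma$, and put $L=\ln(e/\gamma)$. Suppose that*
$$0<\eta\le\frac{c\,\epsilon^2\rho^6\beta^4}{n^{9/2}L^3},$$
*and let $T$ be the least even integer with $T\ge12C\sqrt nL/(\rho\eta)$. Then, with probability at least $1-\rho$, Reuse GP (in its noise variant if $\nu>0$) satisfies*
$$\frac2T\sum_{t=T/2}^{T-1}\operatorname{err}(f_t)\le\epsilon .$$
*For the largest admissible $\eta$ we have $T=O\big(n^5L^4/(\epsilon^2\rho^7\beta^4)\big)$.*

PROOF. For small $c$ we have $\eta\sqrt n\le10^{-6}$, and $\eta T\ge1$ holds by the choice of $T$. We divide the run into two phases.

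*Phase 1* ends at time $\tau=\tau_{2L}$. By Lemma 3 and Markov's inequality, $\tau\le T/2$ with probability at least $1-\rho/3$. By (4), for $t\ge\tau$ and almost every $s$,
$$\sigma_t(s)^2\ge\gamma^2e^{2L}|s|^2\ge2|s|^2 .$$

*Phase 2* consists of the times $\tau\le t<T$. Fix such $t$ and $s$, and let $q_j=|v^{(j)}\cdot s|/\sigma_t(s)$. Then
$$\sum_jq_j^2=1-\frac{|s|^2}{\sigma_t(s)^2}\ge\frac12 .$$
If line $j$ was the offspring at time $t'$, then (2) and (3) give $q_j^2\le r_{t'+1}(s)^2\le p_{t'}/(1+p_{t'})$. Hence $\sum_jq_j^4\le Q_T$. Hölder's inequality, in the form $(\sum q_j^2)^3\le(\sum q_j)^2\sum q_j^4$, now shows that $A_t(s)\sqrt{8Q_T}\ge1$. Consequently,
$$\sum_{\tau\le t<T}\operatorname{err}(f_t)\le W_T\sqrt{8Q_T}.$$

By Lemmas 2 and 4 and Markov's inequality, each of the bounds
$$Q_T\le\frac{9\eta^2nT}{2\rho},\qquad W_T\le\frac{24\eta nT^2}{\rho\beta^2}$$
fails with probability at most $\rho/3$. So with probability at least $1-\rho$, both bounds hold and $\tau\le T/2$. In that case the average error in the second half of the run is at most
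$$\frac{288\sqrt\eta\,(n\eta T)^{3/2}}{\rho^{3/2}\beta^2}=O\Big(\frac{\sqrt\eta\;n^{9/4}L^{3/2}}{\rho^3\beta^2}\Big).$$
This is at most $\epsilon$ if $c$ is small enough. □

To obtain a single hypothesis, apply the theorem with $\epsilon\rho$ in place of $\epsilon$ and stop at a uniformly random time in the second half of the run. The output then has error at most $\epsilon$ with probability at least $1-2\rho$. An upper bound on $L$ suffices for choosing $\eta$ and $T$.

**COROLLARY 6.** *With a suitable inverse polynomial step size, Reuse GP does the following in polynomially many generations.*

*(a) It PAC learns halfspaces and decision lists over $\{0,1\}^n$ under every distribution. Its noise variant does so under random classification noise of known rate $\nu$, with bounds polynomial also in $1/(1-2\nu)$.*

*(b) Given a feasible system $s_1\cdot v>0,\dots,s_k\cdot v>0$ with integer coefficients, it finds a solution with probability at least $3/4$. Here the bounds are polynomial in the bit length of the system.*

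PROOF. Suppose that the signed examples are strictly separable integer vectors with entries of absolute value at most $2^b$, where $b\ge1$. Then the system $v\cdot s\ge1$ is feasible. By Cramer's rule it has a solution with entries of absolute value at most $n!\,2^{bn}$. Hence $L=O(n(b+\log n))$.

This gives (a), since decision lists are halfspaces, and a halfspace over $\{0,1\}^n$ is strictly separable once a constant input is added. For (b), use the uniform distribution on the examples $(s_i,1)$ with $\epsilon=1/(2k)$ and $\rho=1/4$. An output with error below $1/k$ satisfies every inequality. □

We now show that the earlier lines cannot be replaced by step size control. Let *Input GP* be Algorithm 1 with the offspring $f'=f+\eta_t\sum_ig_ix_i$. The step size $\eta_t>0$ is chosen at the start of each generation by an arbitrary, possibly randomized, rule. This rule may depend on $D$ and on the entire past. It covers schedules, success-based rules and heavy-tailed step sizes.

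**THEOREM 7.** *For each $\gamma\le1/8$ there is a noise-free distribution with margin $\gamma$ on twelve examples in $\mathbb R^5$ such that, for every step size rule, Input GP reaches error below $1/12$ within $T$ generations with probability at most $4\sqrt\gamma\,T$.*

PROOF. Let $\alpha=\sqrt{2\gamma}\le1/2$, and let $e_1,\dots,e_5$ be the standard basis. Take the uniform distribution on the signed examples
$$s=\pm e_1+\alpha(\alpha e_2\pm e_j),\qquad j\in\{3,4,5\},$$
with both signs chosen freely. Since $|s|\le2$, the vector $d=e_2$ shows that the margin is at least $\alpha^2/2=\gamma$.

In this proof, subscripts of $v$ and $\xi$ denote coordinates, and the offspring is $\tilde v=v+\eta_t\xi$. Let $\bar v=(v_3,v_4,v_5)$ and $H(v)=|v_2|/|\bar v|$, with $H(0)=0$. Error below $1/12$ means that $v\cdot s>0$ for all twelve $s$. Adding these inequalities in pairs gives $\alpha v_2>|v_j|$ for $j=3,4,5$. Success thus requires $H(v)>1/(\sqrt3\alpha)$.

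An offspring is accepted iff $\xi\cdot s\ge-(v\cdot s)^+/\eta_t$. Consider a modified process that replaces $\xi\cdot s$ in this test by its first term $\pm\xi_1$. As long as the two processes agree, their next decisions differ with probability at most
$$\varphi_0\,\mathbb E|\alpha(\alpha\xi_2\pm\xi_j)|\le\alpha/2 .$$

In the modified process, acceptance is independent of $\xi_2,\dots,\xi_5$, given the past and $\eta_t$. Newton's shell theorem in $\mathbb R^3$ gives
$$\mathbb E\frac1{|\bar v+\eta_t\bar\xi|}=\mathbb E\frac1{\max(|\bar v|,\eta_t|\bar\xi|)}\le\min\Big(\frac1{|\bar v|},\frac1{\eta_t}\Big),$$
where we used $\mathbb E|\bar\xi|^{-1}=\sqrt{2/\pi}$. The numerator of $H(\tilde v)$ is independent of its denominator and has expectation at most $|v_2|+\eta_t$. Therefore $\mathbb EH(\tilde v)\le H(v)+1$, also when $v=0$.

So in the modified process, $H$ is nonnegative, starts at $0$ and has drift at most $1$. By optional stopping, it exceeds $1/(\sqrt3\alpha)$ within $T$ generations with probability at most $\sqrt3\alpha T$. The original process thus succeeds with probability at most $(\sqrt3+\frac12)\alpha T\le4\sqrt\gamma\,T$. □

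For $\gamma=2^{-k}$ and constant success probability, Input GP needs $\Omega(2^{k/2})$ generations on this instance, while $O(k^4)$ suffice for Reuse GP.

## 5. APPROXIMATIONS

We return to the identification problem of [15]. The target is now $f_{\mathrm{OPT}}(x)=w\cdot x$ for an arbitrary $w\in\mathbb R^n$, and $x$ has an arbitrary distribution on $\mathbb R^n$.

We evolve an implicit equation. Run Algorithm 1, with $\nu=0$, on programs with $k=n+1$ inputs. Each example consists of the point $(x,f_{\mathrm{OPT}}(x))$ and a label given by a fair coin. In effect, each generation penalizes either positive or negative outputs at random, which takes the place of the absolute error in [15]. If the output at time $T$ is $(x,z)\mapsto v^\circ\cdot x+bz$, the hypothesis is the solution
$$\hat f_T(x)=-\frac{v^\circ\cdot x}{b}$$
of the equation $v^\circ\cdot x+bz=0$. In the following theorem, the step size depends neither on the target nor on the accuracy $\delta_T$.

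**THEOREM 8.** *There is an absolute constant $c>0$ with the following property. Let $\epsilon,\rho\in(0,1)$, let $0<\eta\le c\,\epsilon^3\rho^6k^{-9/2}$, and let $T\ge3C\sqrt k/(\rho\eta)$. Then, with probability at least $1-\rho$, the hypothesis $\hat f_T$ is defined and*
$$P_x\big(|\hat f_T(x)-f_{\mathrm{OPT}}(x)|>\delta_T|x|\big)\le\epsilon,
\quad\text{where}\quad
\delta_T=\frac{5T(1+|w|^2)}{\rho\eta}\exp\Big(-\frac{\rho\eta T}{12C\sqrt k}\Big).$$
*In particular, for constant $\rho$ and the largest admissible $\eta$, any accuracy $\delta\in(0,1)$ is reached after $O\big(n^5\epsilon^{-3}\log(n(2+|w|)/(\epsilon\delta))\big)$ generations.*

PROOF. The signed examples $s=\pm(x,w\cdot x)$ are orthogonal to $d=(w,-1)/\sqrt{1+|w|^2}$. So (1) holds, and Lemmas 2 and 3 apply in dimension $k$ with $\beta=1$. Let $g=\rho\eta T/(3C\sqrt k)\ge1$, and let $e_k$ be the last standard basis vector. We consider three events, each of which fails with probability at most $\rho/3$.

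First, Lemma 3 gives $\mathbb E\tau_g\le\rho T/3$. So we may assume that $G_T\ge g$. Then at least one line has been accepted, and (4) gives
$$\sigma_T(e_k)\ge e^{g/2}/\sqrt{1+|w|^2}.\tag{9}$$

Second, given the past, $\tilde v_t\cdot e_k$ is normal with standard deviation $\eta\sigma_t(e_k)$. Let $\alpha=\rho\eta/(3T)$. By a union bound, we may assume that $|\tilde v_t\cdot e_k|\ge\alpha\sigma_t(e_k)$ for all $t<T$. For the last accepted offspring, whose last coordinate is $b$, this gives
$$\sigma_T(e_k)^2\le b^2/\alpha^2+b^2\le2b^2/\alpha^2.\tag{10}$$

Third, we show that $\sigma(s)$ grows slowly for most examples. Let $\Lambda(s)=\ln(\sigma_T(s)^2/|s|^2)\ge0$, with $\Lambda(0)=0$. For each line $j$, let $q_j$ be the value of $|r(s)|$ just after that line was accepted. Then
$$\Lambda(s)=\sum_j-\ln(1-q_j^2),$$
and $q_j^2\le p/(1+p)$ for the corresponding value of $p$. If $p\le1$, the $j$th term is at most $2q_j^2$. Otherwise it is at most $\ln(1+p)\le2p^2/(1+p)$.

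Every $q\ge0$ satisfies $q^2\le\eta^{1/3}q+\eta^{-2/3}q^4$, as one sees by comparing $q$ with $\eta^{1/3}$. Since $\sum_jq_j^4\le Q_T$, we get
$$\Lambda(s)\le2\eta^{1/3}\sum_{t\le T}|r_t(s)|+(2\eta^{-2/3}+2)\,Q_T .$$
The distribution of $s$ is symmetric, so $\mathbb E_s|r_t(s)|=2\,\mathbb E_sr_t(s)^-$. Lemma 2 and $T+1\le2T$ now give
$$\mathbb E\,\mathbb E_s\Lambda(s)\le16\eta^{4/3}kT+3\eta^{4/3}kT+3\eta^2kT\le22\,\eta^{4/3}kT .$$
By Markov's inequality, we may assume that $\mathbb E_s\Lambda(s)\le66\eta^{4/3}kT/\rho$. This is at most $\epsilon g/2$ if $c$ is small enough. A second use of Markov's inequality shows that all but an $\epsilon$-fraction of the inputs satisfy
$$\sigma_T(s)\le|s|e^{g/4}\le|x|\sqrt{1+|w|^2}\;e^{g/4}.\tag{11}$$

By (9) and (10) we have $b\neq0$. For every input that satisfies (11),
$$|\hat f_T(x)-w\cdot x|=\frac{|v_T\cdot s|}{|b|}\le\frac{\sigma_T(s)}{|b|}\le\frac{\sqrt2}{\alpha}(1+|w|^2)\,e^{-g/4}\,|x|\le\delta_T|x|.\qquad\square$$

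**COROLLARY 9.** *Let $w\in\mathbb Z^n$, let the inputs lie in $\{0,1\}^n$, and use the largest step size allowed by Theorem 8 with $\rho=1/4$. After $T=O(n^5\epsilon^{-3}\log(n(2+|w|)/\epsilon))$ generations, the following hold with probability at least $3/4$.*

*(a) Under any distribution, rounding $\hat f_T(x)$ to the nearest integer gives $f_{\mathrm{OPT}}(x)$ on all but an $\epsilon$-fraction of the inputs.*

*(b) Under the uniform distribution and with $\epsilon=1/3$, rounding the coefficients of $\hat f_T$ gives $w$.*

PROOF. Apply Theorem 8 with $\delta=1/(5\sqrt n)$. The error is then at most $1/5$ on all but an $\epsilon$-fraction of the inputs, which proves (a).

In (b), more than half of the cube has error at most $1/5$. For each $i$, two such points therefore differ exactly in coordinate $i$. Hence the $i$th coefficient is off by at most $2/5$. □

For coefficients $\pm1$ and uniform inputs, the algorithm of [15] is faster. Corollary 9, on the other hand, remains polynomial for exponentially large coefficients.

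## 6. CONCLUSIONS

A hill climber that appends random linear code and tests it on one example is a distribution-free PAC learner for halfspaces and linear functions. Its growing program serves as a memory of the geometry of the problem. Earlier lines stay small in directions where the examples push back, and they grow in the direction of the target. Random combinations of them therefore become well-scaled mutations. Theorem 7 shows that no choice of scalar step sizes can substitute for this effect.

Several questions remain. The proof of Lemma 1 uses that every earlier line enters the mutation with a Gaussian constant, and we do not know whether one randomly chosen line per mutation suffices. Theorem 5 covers a polynomial time window, and the behavior of much longer runs is open. It would also be interesting to reduce the exponents and to allow noise rates that depend on the input. Finally, the main challenge is to find out which further classes become learnable when new lines may be nonlinear in old ones.
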